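# A Shorter Proof of the OptAcc Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greiner and Schuurmans' OptAcc algorithm uses sampled queries to improve the priority ordering of a default theory. Their main theorem says that, with probability at least $1-\delta$, every step increases expected accuracy and the final ordering is an $\epsilon$-local optimum. Their proof shows that every estimate is accurate, carries that accuracy from stage to stage, and deduces that every decision is sound. This paper removes the intermediate claim about estimates. Each decision compares a sum of independent terms with a threshold, so one application of the one-sided Hoeffding inequality, with a count of walks of length at most two, gives both conclusions. For the same algorithm and sample sizes, the argument also lowers the failure bound from $\delta$ to $\delta/\lceil 2/\epsilon\rceil$.

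## 1 Introduction

A "prioritized default theory" settles conflicts among its defaults by ranking them. If one default says that birds fly and another says that injured animals do not, the ranking determines what the theory says about an injured bird. A good ranking gives correct answers to the queries that actually arise. Greiner and Schuurmans [GS94] search for one with OptAcc, which scores the neighbors of its current ordering on a batch of sample queries, and moves whenever some neighbor wins by more than $\epsilon/2$.

One feature complicates the analysis. After a move, OptAcc keeps the winner's score and compares the next round of neighbors against it. That score is biased, as it was selected for being high. The original proof copes with this by showing that *all* scores lie within $\epsilon/4$ of their means.

We instead bound the chance of a wrong comparison directly. A comparison that uses $r$ batches, where $r$ is 1 or 2, has one of at most $N^r$ pairs of participants, where $N$ is the size of a neighborhood. For any fixed pair, batches of size at least $L$ mislead the algorithm with probability at most $e^{-rL\epsilon^2/8}$. Multiplying these two numbers gives the theorem.

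Section 2 fixes notation, and Section 3 states the algorithm and its guarantee. Section 4 compares the two proofs and discusses the scope of the new one, which is given in full in the appendix.

**Related Research:** The framework, the algorithm and the theorem (with confidence $1-\delta$) are due to [GS94]. So are the argument that bounds the number of climbs and the two kinds of mistake to be excluded. Theirs is the only earlier proof of this theorem that we know. The other ingredients used here have appeared in analyses of different algorithms. (1) Greiner's PALO [Gre96] has the same objective, and its analysis, as we recall it, bounds differences of scores directly. It scores both competitors on the same fresh queries, however, so there is no stored score to account for. (2) Blum and Hardt's Ladder [BH15] does compare against a stored score. They handle adaptivity by a union bound over a tree of possible histories, showing that every estimate in the tree is accurate. Our count of walks is the same device, applied to comparisons and cut off at depth two. (3) The closest technique is that of Zhou and Jiang [ZJ26, proof of Theorem 1, Parts III–IV]. To prove almost-sure convergence of a noisy random search, they bound the difference between a fresh average and each possible stored average, then take a union bound over when the stored average was started. Our contribution is to observe that, for OptAcc, an argument of this type needs to look back only one stage, and fits the existing sample sizes.

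## 2 Framework

This section recalls the setting of [GS94].

### 2.1 Prioritized Default Theories

A system $\langle\mathcal F,\mathcal H,\Upsilon\rangle$ consists of facts $\mathcal F$, a set $\mathcal H$ of $n\ge2$ hypotheses, and a total ordering $\Upsilon$ of $\mathcal H$. (With fewer hypotheses there is nothing to reorder.) It responds to a query using the earliest hypothesis that is consistent with $\mathcal F$ and, together with $\mathcal F$, entails an answer. If there is none, it responds `IDK`.

The transformation $\tau_{i,j}$ reinserts the hypothesis in position $j$ immediately ahead of the one in position $i$. Write $\mathcal T$ for the set of these transformations, and $\mathcal T[\Upsilon]=\{\tau(\Upsilon):\tau\in\mathcal T\}$ for the "neighbors" of $\Upsilon$. As the transformations act on positions, every ordering has the same number $N\le n^2$ of neighbors.

### 2.2 Expected and Empirical Accuracy

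Let $c(\Upsilon,q)$ be $1$, $\frac12$ or $0$, according as the response to the query $q$ is correct, `IDK` or incorrect. Queries are drawn independently from a fixed unknown distribution $P$, and each comes with its correct answer. The "expected accuracy" of $\Upsilon$, and its "score" on a batch $S_k$ of $L_k$ queries (counted with repetition), are

$$\mathrm C[\Upsilon]=E_{q\sim P}[\,c(\Upsilon,q)\,],\qquad \hat{\mathrm C}_k[\Upsilon]=\frac1{L_k}\sum_{q\in S_k}c(\Upsilon,q).$$

## 3 The OptAcc Algorithm

Fix $\epsilon>0$ and $0<\delta<1$; a guarantee of confidence $1-\delta$ is vacuous for larger $\delta$. The parameters of [GS94] are

$$K=\Big\lceil\frac2\epsilon\Big\rceil,\qquad L_0=\Big\lceil\frac8{\epsilon^2}\ln\frac{2K(N+1)}\delta\Big\rceil,\qquad L_k=L=\Big\lceil\frac8{\epsilon^2}\ln\frac{2KN}\delta\Big\rceil\quad(k\ge1).$$

Figure 1 gives their algorithm in our notation. As specified in [GS94, Appendix A], the current ordering keeps the score with which it was selected; we call this stored score $s_k$. If several neighbors pass the test, the algorithm may choose among them by any rule based on the run so far.

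> **Algorithm** OptAcc$(\langle\mathcal F,\mathcal H,\Upsilon_0\rangle,\epsilon,\delta)$
>
> **For** $k=0,\dots,K-1$:
>
> 1. Draw a fresh batch $S_k$ of $L_k$ queries. If $k=0$, set $s_0\leftarrow\hat{\mathrm C}_0[\Upsilon_0]$.
> 2. For each $\Upsilon'\in\mathcal T[\Upsilon_k]$, test whether $\hat{\mathrm C}_k[\Upsilon']-s_k>\epsilon/2$.
> 3. If some $\Upsilon'$ passes, set $\Upsilon_{k+1}\leftarrow\Upsilon'$ and $s_{k+1}\leftarrow\hat{\mathrm C}_k[\Upsilon']$. Otherwise **return** $\Upsilon_k$.

**Fig. 1.** OptAcc, with the stored score made explicit

The next statement contains Theorem 1 of [GS94]. It is proved in the appendix.

**Theorem 1.** OptAcc *visits orderings $\Upsilon_0,\dots,\Upsilon_m$, for some $m<K$, and returns $\Upsilon_m$. It draws at most $KL_0$ samples, a number polynomially bounded in $1/\epsilon$, $1/\delta$ and $|\mathcal H|$. With probability at least $1-\delta/K\ge1-\delta$, both of the following hold:*

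1. $\mathrm C[\Upsilon_0]<\mathrm C[\Upsilon_1]<\dots<\mathrm C[\Upsilon_m]$;
2. $\mathrm C[\Upsilon_m]\ge\mathrm C[\tau(\Upsilon_m)]-\epsilon$ *for every $\tau\in\mathcal T$.*

## 4 Issues and Extensions

This section explains what has been simplified, then considers other batch sizes and other search spaces.

### 4.1 Comparison with the Original Proof

Both proofs are elementary, and both rest on Hoeffding's inequality and a union bound. The original is organized around an intermediate event, its Equation 3, which says that each score is within $\epsilon/4$ of its mean. Using that event takes four steps:

- (*i*) a three-term estimate, showing that it excludes bad climbs;
- (*ii*) a second such estimate, showing that it excludes premature stops;
- (*iii*) a two-sided tail calculation, establishing it at the first stage;
- (*iv*) an argument for later stages, combining new tail bounds with the accuracy inherited from the preceding stage.

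The proof below has no such event, and says nothing about the accuracy of an individual score. Steps (*i*) and (*ii*) disappear, because we bound the probability of the mistakes themselves. Steps (*iii*) and (*iv*) are replaced by one inequality, which holds whether or not earlier stages went well. The only additional care needed is to condition on the run *before* the stored score was sampled.

### 4.2 Smaller Batches

Suppose every batch has some common size $L$, not necessarily the one above, and put $p=Ne^{-L\epsilon^2/8}$. The proof bounds the failure probability by $p+(K-1)p^2$. This is at most $\delta$ once

$$L\ \ge\ \frac8{\epsilon^2}\ln\Big(N\max\Big\{\frac2\delta,\sqrt{\frac{2K}\delta}\Big\}\Big).$$

Hence the first batch need not be larger than the others, and when $\delta\le2/K$ the factor $K$ can be dropped from the logarithm.

### 4.3 Other Performance Measures and Transformations

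The proof uses only three facts: $c$ takes values in $[0,1]$, each element has at most $N$ neighbors, and the batches have predetermined sizes of at least $L$. It therefore covers other bounded utilities and other transformations. If neighborhood sizes vary, it requires $L$ to be computed from the largest. The original argument has an advantage in that more general setting, as it lets each batch size follow the current neighborhood. The distinction does not arise in Theorem 1.

## 5 Conclusion

OptAcc succeeds whenever its comparisons are sound, and their soundness can be established without first bounding the error of each score. Reusing a stored score squares the number of comparisons to consider, but also squares the bound on the probability that any one of them is wrong. This observation gives a shorter proof of Greiner and Schuurmans' theorem, with a smaller failure bound.

## A Proof of Theorem 1

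We use one outside result, Hoeffding's inequality [Hoe63, Theorem 2].[^1] *Let $X$ be a finite sum of independent random variables confined to intervals of lengths $w_i$, and suppose $\sum_i w_i^2\le W$, where $W>0$. For $t>0$, each of the events $X-E[X]\ge t$ and $X-E[X]\le-t$ has probability at most $e^{-2t^2/W}$.*

**Proof:** We begin with efficiency. The stored score lies in $[0,1]$ and rises by more than $\epsilon/2$ with each climb. As $K\epsilon/2\ge1$, there are fewer than $K$ climbs. So OptAcc returns within its $K$ stages, having drawn at most $KL_0$ samples. This is polynomially bounded because $N\le n^2$.

For Parts 1 and 2, consider a pair $(\Upsilon,\Upsilon')$ with true gain $g=\mathrm C[\Upsilon']-\mathrm C[\Upsilon]$. Call an observed gain $D$ for this pair "misleading" if

$$g\le0\ \text{ and }\ D>\epsilon/2,\qquad\text{or}\qquad g>\epsilon\ \text{ and }\ D\le\epsilon/2 .$$

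If no gain tested by OptAcc is misleading, then every climb has $g>0$, which is Part 1, and every neighbor rejected at the last stage has $g\le\epsilon$, which is Part 2.

Imagine all $K$ batches drawn in advance. Fix a stage $k$ and let $j=\max(k-1,0)$. The gains tested at this stage have the form

$$D=\hat{\mathrm C}_k[\Upsilon']-\hat{\mathrm C}_j[\Upsilon],$$

and so involve $r=k-j+1\in\{1,2\}$ batches.

*One pair.* For a *fixed* pair $(\Upsilon,\Upsilon')$, this $D$ has mean $g$ and is a sum of independent terms, one per sampled query. If $r=1$, the terms are $(c(\Upsilon',q)-c(\Upsilon,q))/L_0$, giving $\sum w_i^2=4/L_0$. If $r=2$, they are $c(\Upsilon',q)/L_k$ for $q\in S_k$ and $-c(\Upsilon,q)/L_j$ for $q\in S_j$, giving $\sum w_i^2=1/L_k+1/L_j$. Either way we may take $W=4/(rL)$. To mislead, $D$ must miss its mean by at least $\epsilon/2$, in a direction determined by $g$. By Hoeffding's inequality, this has probability at most $e^{-rL\epsilon^2/8}$.

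*All pairs.* Condition on the run before stage $j$. If it has already ended, stage $k$ tests nothing. Otherwise $\Upsilon_j$ is now fixed, while the batches from $S_j$ onward retain their original joint distribution. Any pair tested at stage $k$ is the last step of an $r$-step walk from $\Upsilon_j$ through successive neighbors. A union bound over all $N^r$ such walks, whether or not the algorithm follows them, gives

$$\Pr[\,\text{stage }k\text{ tests a misleading gain}\,]\ \le\ N^re^{-rL\epsilon^2/8}\ =\ p^{\,r},\qquad\text{where }\ p=Ne^{-L\epsilon^2/8}\le\frac\delta{2K}.$$

This holds for every earlier history, and hence unconditionally. Summing over the stages, and using $Kp\le1$, the probability of any misleading test is at most $p+(K-1)p^2\le2p\le\delta/K$. □ (Theorem 1)

[^1]: For completeness, here is the standard derivation. Let $\psi(\lambda)=\ln E[e^{\lambda(X-E[X])}]$, so that $\psi(0)=\psi'(0)=0$. By independence, $\psi''(\lambda)$ is the sum of the variances of the terms under exponentially reweighted distributions. A variable confined to an interval of length $w$ has variance at most $w^2/4$, so $\psi''\le W/4$ and $\psi(\lambda)\le\lambda^2W/8$. Markov's inequality with $\lambda=\pm4t/W$ gives the two bounds.
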